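# Labels in physics-informed neural networks for the heat equation under imperfect contact conditions: a sharp convergence criterion on Lipschitz grains

Claude

*Autonomous unpublished manuscript*

**Abstract:** An axis-augmented physics-informed neural network (PINN) represents a discontinuous temperature by one smooth network with an extra input that labels the subdomains. We ask which subdomains may share a label when the jump obeys the Kapitza condition. We consider a body in $\mathbb R^d$, $d\ge2$, made of finitely many Lipschitz grains whose interfaces stay away from the outer boundary, and the usual $L^2$ residual with exact integration. We prove that the residual can be made arbitrarily small for all data if and only if any two grains with the same label touch in a set of zero capacity. For $d=2$ they must not touch at all, and for $d=3$ their contact must have zero logarithmic capacity. No smoothness of the solution is assumed. If the condition fails, then for an open dense set of data the residual has a positive infimum, and all minimizing sequences converge to the same wrong temperature. The least number of labels is therefore a chromatic number. In the plane, four labels suffice if at most three grains meet at a point, six suffice if at most four do, and both numbers are sharp. We also prove that the usual two labels fail for a checkerboard with a piecewise linear solution and for two tangent discs.

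**Keywords:** physics-informed neural network; imperfect contact; axis augmentation; capacity; Lavrentiev gap; graph coloring

**Mathematics Subject Classification:** 65N12, 65N15, 35J25, 31B15

## 1. Introduction

Heat that crosses a grain boundary or a poorly bonded interface meets a resistance. In the Kapitza model, the temperature jumps by an amount proportional to the normal heat flux. The jump is thus part of the unknown, and a numerical method must be able to produce any jump that the data require.

Several neural network methods are designed for discontinuous solutions. One may give each subdomain its own network [1] or its own adapter on a shared network [2]. Hu, Lin and Lai [3] use a single network $\phi(\mathbf x,z)$ whose extra input $z$ labels the subdomains. Oh and Jo [4] applied this axis augmentation to the Kapitza problem, with the labels $z=\pm1$ for two materials. They showed that the residual can be made arbitrarily small when the temperature is piecewise $W^{3,\infty}$. Their proof extends the temperature of each material smoothly to the whole space, and they name singular solutions as a possible obstacle.

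In real composites, inclusions touch and grains meet at junctions. Such configurations are not addressed in [4], and they are excluded in the recent analysis [2], where the interfaces are disjoint $C^{1,1}$ surfaces. Giving every grain its own label has a cost: in the regression experiments of [5], training with consecutive integer labels failed for ten or more pieces. This leads to the question of the present paper. *Which grains may share a label, and how many labels are needed?*

One might expect that grains need different labels only when they share a face. Then two labels would serve for two materials, and four for any planar structure. We show that both expectations are false. For finitely many Lipschitz grains whose interfaces avoid the outer boundary, and for the exactly integrated residual, we prove the following.

1. The method converges for all data exactly when grains with equal labels touch in sets of zero capacity (Theorem 3.5). In the plane one common point is too much. In space a common vertex is allowed and a common edge is not. Singularities of the solution are no obstacle, so the regularity hypothesis of [4] is replaced by a necessary and sufficient geometric condition.
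2. For any labels, all minimizing sequences have the same limit. This limit is wrong whenever the infimum of the residual is positive (Theorem 3.3).
3. The least number of labels is the chromatic number of a contact graph (Corollary 3.8).
4. The obstruction comes from the implicit jump. If the jumps are prescribed, as in [3], then one label per material makes the residual arbitrarily small, provided grains of the same material share no area (Proposition 3.7).

Convergence to a wrong solution because smooth functions are not dense is known in other settings, such as Zhikov's checkerboard example of a Lavrentiev gap [6] and $H^1$-conforming approximations of Maxwell's equations on nonconvex polyhedra [7]. A different failure of PINNs, caused by a loss that does not see the interface, is studied in [8]. Here all interface conditions are in the loss. Our stability lemma is a routine argument of the kind used in [2, 9]. To our knowledge, the criterion for sharing a label and its consequences are new.

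Section 2 describes the problem and the method. Section 3 contains the general results. Section 4 treats two examples with two labels, and Section 5 concludes.

## 2. Method

We write $\|\cdot\|_{s,G}$ for the norm of $H^s(G)$, $(\cdot,\cdot)_G$ for the $L^2$ inner product, $\chi_G$ for the indicator function, and $\sigma$ for surface measure. A Lipschitz domain is bounded, connected, and locally the region on one side of a Lipschitz graph. For such a domain $D\subset\mathbb R^d$, $d\geq 2$, let

$$X(D)=\{v\in H^1(D):\ \Delta v\in L^2(D),\ \partial_nv\in L^2(\partial D)\},$$

$$\|v\|_{X(D)}^2=\|v\|_{1,D}^2+\|\Delta v\|_{0,D}^2+\|\partial_nv\|_{0,\partial D}^2,$$

where $\partial_n$ is the weak outward normal derivative. The space $H^2(D)$ embeds in $X(D)$, and multiplication by a smooth function is bounded on $X(D)$. We use four known facts.

- **(F1)** Let $v\in H^1(D)$ and $\Delta v\in L^2(D)$. Then $v\in X(D)$ if and only if $v|_{\partial D}\in H^1(\partial D)$, and $\|v\|_{X(D)}$ is equivalent to $\|\Delta v\|_{0,D}+\|v\|_{1,\partial D}$ (Nečas; see [10, Theorem 4.24]).
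- **(F2)** $X(D)=\{v\in H^{3/2}(D):\Delta v\in L^2(D)\}$ with equivalent norms, and restrictions of functions in $C^\infty(\mathbb R^d)$ are dense in this space [11, 12].
- **(F3)** The single layer potential $\mathcal Sq$, which satisfies $-\Delta\mathcal Sq=q\,\sigma|_{\partial D}$, is bounded from $L^2(\partial D)$ to $H^1_{\rm loc}(\mathbb R^d)$ and to $H^1(\partial D)$ [13].
- **(F4)** Harmonic measure and $\sigma$ have the same null sets on $\partial D$ [14].

**Lemma 2.1.** *Let $D$ be a Lipschitz domain.*

*(i) If $D'=D$, or if $D'$ is a Lipschitz domain disjoint from $D$, then $\|\mathcal Sq\|_{X(D')}\le C\|q\|_{0,\partial D}$.*

*(ii) The set $\{\partial_n\psi:\psi\in X(D)\cap H^1_0(D)\}$ is dense in $L^2(\partial D)$.*

*Proof.* (i) Let $B$ be a large ball. By (F3) and (F1), the bound holds on $D$ and on each component of $B\setminus\overline D$. By (F2), it passes to Lipschitz subdomains of these components.

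(ii) Let $\tau\in H^1_0(D)$ solve $-\Delta\tau=1$. Then $\tau\in X(D)$ by (F1). Green's formula gives $-\partial_n\tau\,d\sigma=\int_D\omega^{\mathbf x}\,d\mathbf x$, where $\omega^{\mathbf x}$ is harmonic measure. By (F4), $\partial_n\tau\neq0$ almost everywhere. If $h$ is orthogonal to $\partial_n(\varphi\tau)=\varphi\,\partial_n\tau$ for all smooth $\varphi$, then $h\,\partial_n\tau=0$, so $h=0$. □

### 2.1. Heat equation on grains in imperfect contact

Let $\Omega$ be a Lipschitz domain. The *grains* $D_1,\dots,D_m$ are disjoint Lipschitz domains with $\bigcup_i\overline{D_i}=\overline\Omega$. A surrounding matrix counts as a grain. Put

$$K_{ij}=\partial D_i\cap\partial D_j\quad(i\ne j),\qquad \Gamma=\bigcup_{i<j}K_{ij},\qquad \Gamma_i=\Gamma\cap\partial D_i .$$

In Sections 2 and 3 we assume that $\Gamma\cap\partial\Omega=\emptyset$. Nothing else is assumed about the contact sets $K_{ij}$. Lipschitz boundaries have tangent planes almost everywhere, so almost every point of $\Gamma$ belongs to exactly two closed grains, with opposite normals. We fix $\zeta\in C_c^\infty(\Omega)$ with $\zeta=1$ near $\Gamma$.

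Write $v_i=v|_{D_i}$, and let $\partial_i$ be the outward normal derivative on $\partial D_i$. The conductivity $k$ equals a constant $k_i>0$ on $D_i$, and $\alpha>0$ is the Kapitza constant. For *data* $(f,g)\in L^2(\Omega)\times H^1(\partial\Omega)$, the temperature satisfies

$$
\begin{aligned}
-k_i\Delta T_i&=f&&\text{in }D_i,\\
r_1(T):=T_j-T_i-\alpha k_i\partial_iT_i&=0&&\text{a.e. on }K_{ij},\ i<j,\\
r_2(T):=k_i\partial_iT_i+k_j\partial_jT_j&=0&&\text{a.e. on }K_{ij},\ i<j,\\
T&=g&&\text{on }\partial\Omega .
\end{aligned}\tag{2.1}
$$

The associated bilinear form is

$$a(u,e)=\sum_ik_i(\nabla u_i,\nabla e_i)_{D_i}+\alpha^{-1}\sum_{i<j}(u_i-u_j,e_i-e_j)_{K_{ij}} .$$

Let $\mathcal H$ be the space of functions in $\prod_iH^1(D_i)$ that vanish on $\partial\Omega$. For $e\in\mathcal H$, $a(e,e)=0$ forces $e=0$, so $a$ is coercive on $\mathcal H$ by Rellich's compactness theorem. Hence (2.1) has a unique weak solution $T$.

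This solution belongs to $X:=\prod_iX(D_i)$. Indeed, $\zeta T$ has normal derivatives in $L^2$ by the interface conditions, and (F1) applies to $(1-\zeta)T$.

For $v\in X$, define $\rho_i(v)\in L^2(\Gamma_i)$ by

$$\rho_i(v)=k_i\partial_iv_i+\alpha^{-1}(v_i-v_j)\quad\text{on }K_{ij},\ j\ne i.$$

On $K_{ij}$ with $i<j$ we have

$$r_1=-\alpha\rho_i,\qquad r_2=\rho_i+\rho_j .\tag{2.2}$$

Green's formula gives

$$a(u,e)=(-k\Delta u,e)_\Omega+\sum_i(\rho_i(u),e_i)_{\Gamma_i},\qquad u\in X,\ e\in\mathcal H .\tag{2.3}$$

Here and below, the Laplacian of an element of $X$ is taken grain by grain.

### 2.2. Physics-informed neural networks with labels

Choose *labels* $z_1,\dots,z_m\in\mathbb R$, not necessarily distinct, and an integer $n\ge1$. Let $\mathcal N$ be the set of functions

$$\phi_\theta(\mathbf x)=\sum_i\phi_\theta^{aug}(\mathbf x,z_i)\chi_{D_i}(\mathbf x),$$

where $\phi_\theta^{aug}$ is a tanh network on $\mathbb R^{d+1}$ with $n$ hidden layers and arbitrary widths and weights. Define the bounded operator

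$$\mathcal A:X\to Y:=L^2(\Omega)\times L^2(\Gamma)^2\times L^2(\partial\Omega),\qquad \mathcal Av=\big(-k\Delta v,\ r_1(v),\ r_2(v),\ v|_{\partial\Omega}\big).$$

With $F=\mathcal AT=(f,0,0,g)$, the residual and its infimum are

$$\mathcal R(\phi)=\|\mathcal A\phi-F\|_Y^2,\qquad \mathcal R_*=\inf_{\phi\in\mathcal N}\mathcal R(\phi).$$

For two materials labeled $\pm1$, with the grains of $\Omega^-$ numbered first, these are the networks and the residual of [4].

Let $\mathcal C$ be the space of all $v$ with $v_i=\varphi_{z_i}|_{D_i}$, where one function $\varphi_z\in C^\infty(\mathbb R^d)$ is chosen for each label $z$. Closures are taken in $X$.

**Lemma 2.2.** *It holds that $\overline{\mathcal N}=\overline{\mathcal C}$. In particular, $\overline{\mathcal N}$ is a linear space.*

*Proof.* Clearly $\mathcal N\subset\mathcal C$. Given the $\varphi_z$, Lagrange interpolation in $z$ yields a smooth function $U$ with $U(\cdot,z_i)=\varphi_{z_i}$. Tanh networks with one hidden layer approximate $U$ in $C^2$ on compact sets [15, Theorem 4.1]. Further layers can be added because $\delta^{-1}\tanh(\delta t)\to t$ locally in $C^2$ as $\delta\to0$. □

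## 3. Error estimates

The part of $\partial D_i$ that touches other grains with the same label is

$$K_i=\bigcup\{K_{ij}:\ j\ne i,\ z_j=z_i\}.$$

We measure its size with the kernels $G_2(t)=1$, $G_3(t)=\log(2+1/t)$, and $G_d(t)=t^{3-d}$ for $d\ge4$.

**Definition 3.1.** A compact set $K\subset\mathbb R^d$ is *negligible* if it carries no probability measure $\nu$ with finite energy $\iint G_d(|\mathbf x-\mathbf y|)\,d\nu(\mathbf x)\,d\nu(\mathbf y)$.

For $d=2$, only the empty set is negligible. For $d=3$, the negligible sets are those of zero logarithmic capacity, so finite sets are negligible and segments are not. Finite unions of negligible sets are negligible.

Near $0$, $G_d$ is comparable to the kernel of $(1-\Delta)^{-1}$ in $\mathbb R^{d-1}$. The standard theory of $H^1$-capacity [16, Chapters 2 and 3], applied in Lipschitz charts, therefore gives the following for a compact subset $K$ of the boundary of a Lipschitz domain $D$.

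- **(C1)** If $K$ is negligible, then $\sigma(K)=0$, and there are Lipschitz functions $\eta_l$ on $\partial D$ with $\eta_l=1$ near $K$ and $\|\eta_l\|_{1,\partial D}\to0$.
- **(C2)** Integration against a finite-energy measure on $K$ extends from Lipschitz functions to a bounded functional on $H^1(\partial D)$.

The two main results are as follows.

- (Theorem 3.3) Networks with nearly minimal residual are close to one function $T_*$, and $T_*=T$ exactly when $\mathcal R_*=0$.
- (Theorem 3.5) $\mathcal R_*=0$ for all data exactly when every $K_i$ is negligible.

Constants $C$ may depend on the geometry, $k$, $\alpha$ and $\zeta$. They do not depend on the data or on the network.

### 3.1. Error bound by residuals

**Lemma 3.2.** *For all $v\in X$, we have $\|v\|_{0,\Omega}+\|\zeta v\|_X\le C\|\mathcal Av\|_Y$.*

*Proof.* Let $h\in H^1(\Omega)$ be harmonic in $\Omega$ with $h=v$ on $\partial\Omega$. By (F1) and (F2), $h\in X$. Let $\psi\in H^1_0(\Omega)$ solve $\Delta\psi=h$. By (F1),

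$$\|h\|_{0,\Omega}^2=(h,\partial_n\psi)_{\partial\Omega}\le C\|v\|_{0,\partial\Omega}\|h\|_{0,\Omega}.$$

Interior estimates for harmonic functions then give

$$\|h\|_{0,\Omega}+\|\zeta h\|_X+\|\mathcal Ah\|_Y\le C\|v\|_{0,\partial\Omega}.\tag{3.1}$$

The function $e=v-h$ lies in $\mathcal H$, and $\|\mathcal Ae\|_Y\le C\|\mathcal Av\|_Y$. Take $u=e$ in (2.3). By coercivity, the trace inequality and (2.2), we obtain $\sum_i\|e_i\|_{1,D_i}\le C\|\mathcal Ae\|_Y$.

Next, $k_i\partial_ie_i=\rho_i(e)-\alpha^{-1}(e_i-e_j)$ on $K_{ij}$. Hence $\|\partial_ie_i\|_{0,\Gamma_i}\le C\|\mathcal Ae\|_Y$, and so $\|\zeta e\|_X\le C\|\mathcal Ae\|_Y$. Together with (3.1), this proves the lemma. □

**Theorem 3.3.** *In the setting of Section 2, for any labels and any data there is a function $T_*\in L^2(\Omega)$ with $\zeta T_*\in X$ such that*

$$\|\phi-T_*\|_{0,\Omega}^2+\|\zeta(\phi-T_*)\|_X^2\le C\big(\mathcal R(\phi)-\mathcal R_*\big),\qquad\forall\phi\in\mathcal N.\tag{3.2}$$

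*Moreover, $T_*=T$ if and only if $\mathcal R_*=0$.*

*Proof.* By Lemma 2.2, the closure $V$ of $\mathcal A\mathcal N$ in $Y$ is a linear space. Let $P$ be the orthogonal projection onto $V$. Then $\mathcal R_*=\|F-PF\|_Y^2$ and

$$\mathcal R(\phi)=\mathcal R_*+\|\mathcal A\phi-PF\|_Y^2 .$$

A minimizing sequence $\phi_l$ therefore satisfies $\mathcal A\phi_l\to PF$. By Lemma 3.2, it converges in the norms of (3.2) to some $T_*$. Applying Lemma 3.2 to $\phi-\phi_l$ and letting $l\to\infty$, we obtain (3.2).

If $\mathcal R_*=0$, then Lemma 3.2 applied to $\phi_l-T$ shows that $T_*=T$.

Conversely, let $T_*=T$ and put $y=PF-F=\lim\mathcal A(\phi_l-T)$. The first component of $y$ vanishes because $\phi_l-T\to0$ in distributions on each grain. The next two vanish because $\zeta(\phi_l-T)\to0$ in $X$. Since $y\perp V$, the last component is then orthogonal to all smooth functions on $\partial\Omega$. Hence $y=0$ and $\mathcal R_*=0$. □

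### 3.2. Estimates on the residual

The main step is to approximate a function on one grain while staying close to zero on the other grains with the same label. A direct cutoff near the contact set can create a large Laplacian. Instead, we remove the kink of the zero extension near $K_i$ by a small single layer potential.

**Lemma 3.4.** *Suppose that $\sigma(K_i)=0$. Let $\psi\in X(D_i)$, and suppose that its trace is a limit in $H^1(\partial D_i)$ of functions that vanish near $K_i$. Then $\psi\chi_{D_i}\in\overline{\mathcal N}$.*

*Proof.* Write $D=D_i$. Let $E$ be the union of the closures of the other grains with label $z_i$, so that $E\cap\overline D=K_i$. By (F1), we may add to $\psi$ a harmonic function of arbitrarily small $X(D)$-norm so that its trace vanishes near $K_i$. It suffices to treat this case.

Let $O=\{\mathbf x:\operatorname{dist}(\mathbf x,K_i)<\delta\}$, with $O=\emptyset$ if $K_i=\emptyset$. Take $\delta$ so small that $\psi=0$ on $O\cap\partial D$. Put

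$$q=\chi_O\,\partial_n\psi,\qquad U=\psi\chi_D-\mathcal Sq\quad\text{on }\mathbb R^d .$$

Define $u\in X$ by $u_j=U|_{D_j}$ if $z_j=z_i$, and $u_j=0$ otherwise. By Lemma 2.1(i) and $\sigma(K_i)=0$,

$$\|u-\psi\chi_D\|_X\le C\|q\|_{0,\partial D}\to0\qquad(\delta\to0).$$

It remains to show that $u\in\overline{\mathcal C}$ for fixed $\delta$.

The open set $W=O\cup(\mathbb R^d\setminus\partial D)$ contains $E$. For $\varphi\in C_c^\infty(W)$, Green's formula gives

$$(\psi,\Delta\varphi)_D=(\Delta\psi,\varphi)_D-(q,\varphi)_{\partial D},$$

because $\psi=0$ and $\partial_n\psi=q$ on $W\cap\partial D$. Since $-\Delta\mathcal Sq=q\,\sigma|_{\partial D}$, the surface terms in $\Delta U$ cancel. Thus $\Delta U=\chi_D\Delta\psi$ in $W$, and $U\in H^2_{\rm loc}(W)$.

Choose $\eta\in C_c^\infty(W)$ with $\eta=1$ near $E$. Then $\eta U\in H^2(\mathbb R^d)$, and mollification shows that $\eta u\in\overline{\mathcal C}$.

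The remainder $(1-\eta)u$ vanishes on every grain except $D$. By (F2), there are smooth $\varphi_l$ with $\varphi_l\to U$ in $X(D)$. The smooth functions $(1-\eta)\varphi_l$ vanish on $E$ and converge to $(1-\eta)U$ in $X(D)$. Hence $(1-\eta)u\in\overline{\mathcal C}$ as well, and Lemma 2.2 completes the proof. □

**Theorem 3.5.** *Let the grains be Lipschitz domains with $\Gamma\cap\partial\Omega=\emptyset$, and let $\alpha>0$. The following are equivalent.*

*(a) $K_{ij}$ is negligible whenever $i\ne j$ and $z_i=z_j$.*

*(b) $\mathcal N$ is dense in $X$.*

*(c) $\mathcal R_*=0$ for all $(f,g)\in L^2(\Omega)\times H^1(\partial\Omega)$.*

*If they fail, then the data with $\mathcal R_*=0$ form a proper closed subspace. For all other data, every minimizing sequence converges in $L^2(\Omega)$ to the same function $T_*\ne T$.*

*Proof.* (a)⇒(b). Each $K_i$ is negligible. Let $\varphi$ be smooth, and take $\eta_l$ from (C1) for $K_i\subset\partial D_i$. The functions $(1-\eta_l)\varphi$ vanish near $K_i$ and converge to $\varphi$ in $H^1(\partial D_i)$. By Lemma 3.4, $\varphi\chi_{D_i}\in\overline{\mathcal N}$. These functions span a dense subspace of $X$ by (F2).

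(b)⇒(c). This holds because $T\in X$ and $\mathcal A$ is bounded.

(c)⇒(a). Suppose that $z_i=z_j$ and that $K_{ij}$ carries a probability measure $\nu$ of finite energy. By (F1) and (C2), applied to both grains,

$$J(v)=\int v_i\,d\nu-\int v_j\,d\nu$$

is a bounded functional on $X$ that depends only on the traces of $v$. Since $J(v)=J(\zeta v)$, Lemma 3.2 gives

$$|J(v)|\le C\|\mathcal Av\|_Y,\qquad v\in X.\tag{3.3}$$

A network takes the same values from both sides of $K_{ij}$, so $J=0$ on $\mathcal N$. Applying (3.3) to $\phi-T$, we obtain

$$J(T)^2\le C\,\mathcal R_* .\tag{3.4}$$

We now construct data with $J(T)\ne0$. Let $w=\zeta\chi_{D_i}$, so that $J(w)=1$, and let $\varepsilon>0$. By Lemma 2.1(ii), for each grain $D_l$ there is $\psi_l\in X(D_l)\cap H_0^1(D_l)$ with

$$\|k_l\partial_l\psi_l+\rho_l(w)\|_{0,\Gamma_l}<\varepsilon .$$

The function $v=w+\sum_l\psi_l\chi_{D_l}$ has the same traces as $w$. Hence $J(v)=1$, $v=0$ on $\partial\Omega$, and $\|\rho_l(v)\|_{0,\Gamma_l}<\varepsilon$ for all $l$.

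Let $T$ solve (2.1) with $f=-k\Delta v$ and $g=0$. By (2.2), $\|\mathcal A(v-T)\|_Y\le C\varepsilon$. By (3.3), $|1-J(T)|\le C\varepsilon$. For small $\varepsilon$, (3.4) gives $\mathcal R_*>0$, so (c) fails.

Finally, $\mathcal R_*=0$ means that $(f,0,0,g)$ lies in the closed subspace $V$ from the proof of Theorem 3.3. The remaining assertions follow from that theorem. □

For a single Lipschitz inclusion in a Lipschitz matrix, with labels $\pm1$, condition (a) is vacuous. The residual of [4] can then be made arbitrarily small whatever corner singularities the solution has.

For point contacts in the plane, we can identify both the closure of the networks and the gap. Traces of functions in $X(D_i)$ are continuous when $d=2$, by (F1). Let $\mathcal J$ be the span of the functionals

$$v\mapsto v_i(\mathbf p)-v_j(\mathbf p),\qquad \mathbf p\in K_{ij},\ z_i=z_j,$$

and put $\|J\|_*=\sup\{|J(v)|:v\in X,\ \|\mathcal Av\|_Y\le1\}$.

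**Corollary 3.6.** *Suppose in addition that $d=2$ and that every $K_i$ is finite. Then*

$$\overline{\mathcal N}=\bigcap_{J\in\mathcal J}\ker J,\qquad \mathcal R_*=\max\{J(T)^2:\ J\in\mathcal J,\ \|J\|_*\le1\}.$$

*Proof.* Each $J\in\mathcal J$ is bounded on $X$ and vanishes on $\mathcal N$. Conversely, let $v$ lie in all the kernels. After subtracting an element of $\mathcal C$ that interpolates the common values, we may assume that $v_i=0$ on $K_i$ for all $i$. An $H^1$ function on a curve that vanishes at finitely many points is an $H^1$-limit of functions that vanish near them. Lemma 3.4 gives $v\in\overline{\mathcal N}$.

Let $H$ be the closure of $\mathcal AX$ in $Y$. By (3.3), each $J\in\mathcal J$ has the form $J(v)=(y_J,\mathcal Av)_Y$ with $y_J\in H$ and $\|y_J\|_Y=\|J\|_*$. The $y_J$ form a finite-dimensional space $Z$, and $\mathcal A\overline{\mathcal N}=\mathcal AX\cap Z^\perp$. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. Hence $V=H\cap Z^\perp$. Thus $\mathcal R_*$ is the squared norm of the projection of $\mathcal AT$ onto $Z$, which is the stated maximum. □

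For instance, attach four squares of one material to the sides of a central square, and make the central square and the matrix of a second material. With the labels $\pm1$, Theorem 3.5 gives a positive gap for an open dense set of data. The next result shows that the same geometry and labels produce no gap when the jumps are prescribed. Only in this proposition do we put $\alpha=0$ in the definition of $\mathcal A$.

**Proposition 3.7.** *Let the grains be as in Section 2 and let $\alpha=0$. Suppose that $k_i$ depends only on $z_i$ and that $\sigma(K_i)=0$ for all $i$. Then $\mathcal A\mathcal N$ is dense in $Y$.*

*Proof.* Let $(w,h_1,h_2,h_0)\in Y$ satisfy

$$-(w,k\Delta v)_\Omega+(h_1,r_1(v))_\Gamma+(h_2,r_2(v))_\Gamma+(h_0,v)_{\partial\Omega}=0,\qquad\forall v\in\overline{\mathcal N}.$$

First take $v=\varphi/k\in\mathcal C$ with $\varphi\in C_c^\infty(\mathbb R^d)$. Then $r_2(v)=0$, and $r_1(v)$ contains no derivative. Hence $|(w,\Delta\varphi)_\Omega|\le C\|\varphi\|_{1,\mathbb R^d}$. The zero extension of $w$ therefore lies in $H^1(\mathbb R^d)$, that is, $w\in H^1_0(\Omega)$.

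By Lemma 3.4, we may next take $v=\psi\chi_{D_i}$ with $\psi\in X(D_i)\cap H^1_0(D_i)$. Compactly supported $\psi$ show that $w$ is harmonic in $D_i$. For general $\psi$, Green's formula then gives $(h_2-w,\partial_i\psi)_{\Gamma_i}=0$. By Lemma 2.1(ii), $h_2=w$ on $\Gamma$.

Now $v=\varphi\in C_c^\infty(\Omega)$ gives $(k\nabla w,\nabla\varphi)_\Omega=0$. Thus $w=0$ and $h_2=0$.

Finally, let $v$ equal $\varphi\in C_c^\infty(\Omega)$ on the grains with one label and $0$ on the others. Then $r_1(v)=\pm\varphi$ almost everywhere on the interfaces of these grains, and $r_1(v)=0$ on the rest of $\Gamma$. Varying $\varphi$ and the label gives $h_1=0$, and then $h_0=0$. □

### 3.3. The number of labels

Call the labels *admissible* if they satisfy the conditions of Theorem 3.5. The *contact graph* has the grains as vertices, and joins $D_i$ to $D_j$ when $K_{ij}$ is not negligible. For $d=2$, it is a map graph in the sense of [17].

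**Corollary 3.8.** *In the setting of Theorem 3.5, the least number of distinct admissible labels is the chromatic number of the contact graph. In particular:*

*(i) If $d=2$ and no point lies in more than three closed grains, four labels suffice. If no point lies in more than four, six labels suffice. Both numbers are sharp.*

*(ii) If $d=2$ and $s$ closed grains share a point, at least $s$ labels are needed.*

*(iii) If $d=3$, a rectangular block of at least $2\times2\times2$ equal cubic grains needs exactly four labels, not counting the matrix.*

*Proof.* The first statement and (ii) follow at once from Theorem 3.5.

(i) We use the standard drawing of a map graph. Choose one contact point for each adjacent pair of grains. In each grain, choose a center and join it to the chosen points on its boundary by arcs that meet only at the center. Each chosen point is now the middle of a star whose tips are centers of grains. Replace each star by the complete graph on its tips, drawn in a thin neighborhood of the star, and delete repeated edges.

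With at most three tips no crossing occurs, and the four color theorem [18] applies. With at most four tips each edge is crossed at most once, and such graphs are 6-colorable by Borodin's theorem [19].

For sharpness, draw the edge graph of a tetrahedron or of a triangular bipyramid with straight lines inside $\Omega$, and take the outer face as the matrix. This gives four, respectively six, grains that touch pairwise. At most three, respectively four, meet at a point.

(iii) The four cubes around an interior edge need four labels. Conversely, give the cube with index $(a,b,c)$ the class of $(a+c,b+c)$ modulo $2$. If two touching cubes have the same class, then all three indices differ by $\pm1$. These cubes share only a vertex, which is negligible. □

## 4. Examples

We now take $\Omega=(-1,1)^2$, two materials $\Omega^\pm$ and the labels $\pm1$, as in [4]. In the first example the interface reaches $\partial\Omega$, and in the second the matrix has cusps. Neither is covered by Section 3, so we give direct proofs.

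### 4.1. A checkerboard with an explicit gap

**Example 4.1.** Let $\Omega^\pm=\{(x,y)\in\Omega:\pm xy>0\}$, $k^\pm=1$ and $f=0$. The function

$$T=x+\tfrac\alpha2\operatorname{sign}x$$

solves (2.1) with $g=T|_{\partial\Omega}$. *Every network with the labels $\pm1$ satisfies*

$$\mathcal R(\phi)\ge\frac{\alpha^4}{4\alpha^2+3}.\tag{4.1}$$

*Proof.* Let $v=\phi-T$. On $Q=(0,1)^2$, put

$$u(x,y)=v(x,y)+v(x,-y)-v(-x,y)-v(-x,-y).$$

This function is smooth on $\overline Q$. Opposite quadrants share a label, so the contributions of $\phi$ cancel at the origin. Hence $u(0,0)=-2\alpha$. Define

$$b_0=-\Delta u,\quad b_1=-\partial_yu|_{y=0},\quad b_2=(-\partial_xu+2\alpha^{-1}u)|_{x=0},\quad b_3=u|_{\partial Q\cap\partial\Omega}.$$

Split $\mathcal R(\phi)=\mathcal R_0+\mathcal R_1+\mathcal R_2+\mathcal R_3$ into the contributions of $\Omega$, the horizontal interface, the vertical interface and $\partial\Omega$. The function $b_1$ is a signed sum of two values of $r_2(v)$. By (2.2), $b_2$ is a signed sum of two values of $\rho_j-\rho_i=r_2+2\alpha^{-1}r_1$. Therefore, in $L^2$ norms,

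$$\|b_0\|^2\le4\mathcal R_0,\quad\|b_1\|^2\le2\mathcal R_1,\quad\|b_2\|^2\le2(1+4\alpha^{-2})\mathcal R_2,\quad\|b_3\|^2\le4\mathcal R_3 .$$

Let $\bar u\in H^1(Q)$ solve $-\Delta\bar u=|b_0|$, with Neumann data $|b_1|$ and $|b_2|$ on the axes and Dirichlet data $|b_3|$ on the other two sides. Then $\bar u\ge0$, so $-\partial_x\bar u+2\alpha^{-1}\bar u\ge|b_2|$ on $x=0$. The weak maximum principle gives $|u|\le\bar u$.

Let $G$ and $p$ be the Green function and the Poisson kernel of $\Omega$ with pole at the origin. Reflecting $\bar u$ evenly in both axes, we obtain

$$2\alpha\le\bar u(0,0)=4\Big(\int_QG|b_0|+\int_0^1G(s,0)|b_1|\,ds+\int_0^1G(0,s)|b_2|\,ds+\int_{\partial Q\cap\partial\Omega}p\,|b_3|\,d\sigma\Big).$$

Comparison with the circumscribed disc gives $G(\mathbf x)\le\frac1{2\pi}\log(\sqrt2/|\mathbf x|)$. Comparison with a half-plane gives $p(1,s)=p(s,1)\le1/(\pi(1+s^2))$. Thus

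$$\int_QG^2\le\frac1{16\pi}<0.02,\qquad\int_0^1G(s,0)^2ds\le\frac{\sqrt2}{2\pi^2}<0.072,\qquad\int_{\partial Q\cap\partial\Omega}p^2\,d\sigma\le\frac{2+\pi}{4\pi^2}<0.131 .$$

By the Cauchy–Schwarz inequality,

$$\alpha^2/4\le\big(0.08+0.144+0.144(1+4\alpha^{-2})+0.524\big)\mathcal R(\phi)\le\big(1+\tfrac34\alpha^{-2}\big)\mathcal R(\phi).$$

This is (4.1). □

For $\alpha=1$, no network of any size has a residual below $1/7$. With four distinct labels, $T\in\mathcal C$ and the infimum is zero.

Here $T|_{\Omega^\pm}\in W^{3,\infty}(\Omega^\pm)$. The smooth extension used in the proof of [4, Theorem 3.6] is therefore a necessary part of its hypotheses. Piecewise smoothness does not imply it when the interface crosses itself.

### 4.2. Two tangent discs

**Example 4.2.** Let $D_1$ and $D_2$ be the discs of radius $r<1/2$ centered at $(r,0)$ and $(-r,0)$. Let $\Omega^-=D_1\cup D_2$, $\Omega^+=D_0=\Omega\setminus\overline{\Omega^-}$, $f=0$ and $g=x$. *With the labels $\pm1$, we have $\mathcal R_*>0$ for all $k^\pm>0$ and $\alpha>0$.*

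*Proof.* Traces from $D_0$ are defined locally away from the origin. We add to the definition of $\mathcal H$ the requirement that the jump lie in $L^2(\Gamma)$. A horizontal line crosses $\Gamma$ at most four times, so integration along such lines gives $\|e\|_{0,\Omega}^2\le Ca(e,e)$. The trace inequality on the discs and the bound on the jump then give $\|e_i\|_{0,\Gamma_i}^2\le Ca(e,e)$ for $i=0,1,2$. Hence there is a unique weak solution $T\in x+\mathcal H$.

Let $\phi\in\mathcal N$, and let $h$ be harmonic in $\Omega$ with boundary values $\phi-g$. Identity (2.3) holds for $u=\phi-h$ and all $e\in\mathcal H$. To see this, cut $e$ off in a disc of radius $\delta$ about the origin and let $\delta\to0$. The error tends to zero because $\nabla u$ is bounded there and the gradients of the cutoffs are bounded in $L^2$.

Take $e=\phi-h-T$. The bounds on $h$ from the proof of Lemma 3.2 give

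$$a(e,e)=a(\phi-h,e)\le C\mathcal R(\phi)^{1/2}a(e,e)^{1/2}.$$

As in that proof, the interface condition then gives $\|e_i\|_{X(D_i)}\le C\mathcal R(\phi)^{1/2}$ for $i=1,2$. The function $\phi-h$ has the same value at the origin on both discs. By (F1),

$$|T_1(0,0)-T_2(0,0)|\le C\mathcal R(\phi)^{1/2}.$$

By uniqueness, $T$ is odd in $x$, so it remains to show that $T_1(0,0)>0$. The function $e=\min(T,0)\chi_{\{x>0\}}$ belongs to $\mathcal H$, and $a(e,e)\le a(T,e)=0$. Thus $T\ge0$ for $x>0$.

On $\partial D_1$ we have $T_1+\alpha k^-\partial_nT_1=T_0$. If $T_0$ vanished there, then $T_1=0$, and $T_0$ would have zero Cauchy data on an arc. Unique continuation in the connected set $D_0$ would give $T_0=0$, contradicting $g=x$. So the Poisson integral $\Pi$ of $T_0|_{\partial D_1}$ is positive in $D_1$.

The Robin condition multiplies the $l$-th Fourier coefficient of $T_0|_{\partial D_1}$ by

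$$(1+\alpha k^-|l|/r)^{-1}=\int_0^\infty e^{-s}e^{-s\alpha k^-|l|/r}\,ds .$$

Summing the absolutely convergent series, we obtain

$$T_1(0,0)=\int_0^\infty e^{-s}\,\Pi\big(r-re^{-s\alpha k^-/r},\,0\big)\,ds>0.\qquad\square$$

### 4.3. Discussion

A point in the plane and an edge in space have zero $H^1$-capacity, so the energy of the problem does not detect them. The residual does. Through the Kapitza law it controls the normal flux on each grain in $L^2$, and hence the trace in $H^1$ of the grain boundary. The relevant capacity is therefore that of a space of dimension $d-1$.

Multiplying the four terms of the residual by fixed positive weights gives an equivalent norm on $Y$, so it does not change the criterion. Neither does a wider or deeper network.

The results concern the exactly integrated residual. They give no rate in the network size and no statement about a particular optimizer. A collocation loss may fall below the bound (4.1), but then it no longer approximates the residual, as [4, Assumption 3.1] requires. We have not proved a general criterion for interfaces that meet $\partial\Omega$ or for grains with cusps.

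## 5. Conclusions

For Lipschitz grains in imperfect contact, with interfaces away from the outer boundary, we determined when the exactly integrated residual of an axis-augmented PINN can be driven to zero for all data. Two grains may share a label exactly when their contact set is negligible. Otherwise, for an open dense set of data, minimizing the residual leads to a definite wrong temperature. Labels should therefore be chosen by coloring the contact graph, in which a common point counts as contact in the plane and a common edge counts as contact in space.
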